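\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{cond}{Condition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\pish}{\pi_{\mathrm{sh}}}
\newcommand{\pisc}{\pi_{\mathrm{sc}}^{(n)}}

\title{Asymptotic theory for the Bayesian Peaks-Over-Threshold method:\\ a short proof and a correction}
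\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Peaks Over Threshold method fits a Generalised Pareto distribution to the largest observations of a sample. The main theorem of Dombry, Padoan and Rizzelli on this method asserts that the posterior contracts at the parametric rate, is asymptotically normal, and gives credible intervals with the right coverage. We give a short proof that treats all extreme value indices above $-1/2$ at once. Written through the hazard rate, the log-likelihood has an exact second-order expansion with a remainder of known sign, and Fatou's lemma replaces the uniform analysis of the likelihood and its derivatives. We also show by a counterexample that the theorem is false as printed, because near-ties at the threshold can send the posterior to infinity. Our proof gives all three conclusions under the original assumptions when the prior on the index has bounded support. For the other priors it requires the geometric mean of the normalised excesses to stay away from zero, a property implied by the likelihood bound on which the original proof rests.
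\end{abstract}

\section{Introduction}

\subsection{The statistical model and its difficulties}

In the Peaks Over Threshold (POT) method, the $k$ excesses over the $(k+1)$th largest of $n$ observations are treated as a sample from a Generalised Pareto (GP) distribution with shape $\gamma$ and scale $\sigma$. Three features keep the resulting posterior outside the classical theory. The excesses are dependent and only approximately GP. The support moves with the parameter, so that for a true index $\gamma_0\le0$ the log-likelihood equals $-\infty$ at points that approach the true parameter. Finally, the parameter space is unbounded and the usual priors are improper.

\subsection{Aims and contributions}

\citet{dpr}, henceforth DPR, developed the first asymptotic theory for this posterior. Their main result, Theorem~2.8, gives a contraction rate, a Bernstein--von Mises (BvM) theorem and the coverage of credible intervals. They reach it through the uniform convergence of the log-likelihood and its derivatives, an estimate of the Hessian on shrinking balls, local and global likelihood bounds, and the limit law of the misspecified score. \citet{carl} follow the same route for time series. The general BvM theorems of \citet{miller} and \citet{brunel} rely on smoothness on a fixed ball or on concavity, and neither is available here. (We refer to the arXiv version of DPR dated April 1, 2025. The comparison is based on its main text, as we have not seen its supplement.)

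Our first contribution is a direct proof. It rests on one observation: after an integration by parts, the log-likelihood is $-\log\sigma$ minus the integral of a \emph{nonnegative} function against the empirical survival function, and the remainder in its second-order expansion has the same structure. Upper bounds on the likelihood therefore follow from Fatou's lemma, and the moving support needs no separate treatment. A lower bound is needed only within $O(k^{-1/2})$ of the true parameter, where it is immediate. The probabilistic work reduces to comparing three sample means with their i.i.d.\ counterparts. We do not use the Hessian process, a uniform law of large numbers for the likelihood, a Gaussian approximation of the tail quantile process, or the maximum likelihood estimator. The argument does not split according to the sign of $\gamma_0$, and it gives an explicit constant in the contraction rate.

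Our second contribution is a correction. Theorem~2.8 of DPR cannot be proved exactly as printed: it fails for an absolutely continuous distribution and one of the priors listed there (Proposition~\ref{prop:counter}). We therefore add Condition~\ref{cond:ties}. This condition holds whenever the global likelihood bound of DPR does, so no case to which their argument applies is lost (Remark~\ref{rem:strength}). Under their assumptions alone, we prove all three conclusions for the posterior restricted to $\gamma\le\Gamma$, for any $\Gamma>\gamma_0$. This yields a necessary and sufficient condition for the printed statement (Remark~\ref{rem:iff}).

Several ingredients are borrowed. The coordinate $\gamma/\sigma$ is standard in GP likelihood theory \citep{grimshaw,dfh} and appears in DPR. For likelihood calculations through the hazard rate, see \citet{efron}. Combining Pareto order statistics with the inequality of \citet{drees} is a standard technique \citep[Ch.~3]{dhf}. The compactness argument goes back to \citet{wald}, and the proof of a BvM theorem by dominated convergence is classical \citep{bickel}. Integration against $\mathrm{d}\sigma/\sigma$ was used to prove posterior propriety by \citet{castellanos} and by \citet{northrop}, whose bound also involves the geometric mean of the excesses. The harm that ties can do to a posterior is known for Student models \citep{fernandez}.

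\subsection{Workflow}

Section~\ref{sec:pot} gives the setting, the likelihood bounds, the theorem and the counterexample. Section~\ref{sec:proofs} contains the proofs.

\section{The Peaks-Over-Threshold posterior}\label{sec:pot}

\subsection{Background}

For $\bth=(\gamma,\sigma)^\top$, the GP density is $h_{\bth}(z)=\sigma^{-1}(1+\gamma z/\sigma)_+^{-1-1/\gamma}$, $z\ge0$. Formulas are read by continuity at $\gamma=0$. The parameter space is $\Theta=(-1/2,\infty)\times(0,\infty)$. Fix $\gamma_0>-1/2$, and put $\bth_0=(\gamma_0,1)^\top$ and $b=1+\gamma_0$. Let $\Hb$ be the survival function of $h_{\bth_0}$, and let $B(\bth_0,\epsilon)$ be the open Euclidean ball in $\Theta$ with centre $\bth_0$ and radius $\epsilon$. Under $h_{\bth_0}$, the GP score at $\bth_0$ has mean zero and covariance equal to the Fisher information \citep{smith}
\[
\bI=\frac{1}{(1+\gamma_0)(1+2\gamma_0)}\begin{pmatrix}2&1\\1&1+\gamma_0\end{pmatrix},
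\qquad\text{for which}\qquad (\bI^{-1})_{11}=b^2 .
\]
We write $R_0>0$ for half the smallest eigenvalue of $\bI$.

Let $Y_1,\dots,Y_n$ be i.i.d.\ with distribution function $F_0$ and order statistics $Y_{1,n}\le\dots\le Y_{n,n}$. Let $k=k(n)\to\infty$ with $k=o(n)$. Set $U_0(t)=F_0^{\leftarrow}(1-1/t)$ and $D(x)=(x^{\gamma_0}-1)/\gamma_0$. The following assumption is Condition~1 of DPR. It places $F_0$ in the domain of attraction with index $\gamma_0$.

\begin{cond}\label{cond:so}
There are a positive function $a_0$ and a function $A$ of constant sign, tending to zero and regularly varying with index $\rho\le0$, such that
\[
\lim_{t\to\infty}\frac{1}{A(t)}\left\{\frac{U_0(tx)-U_0(t)}{a_0(t)}-D(x)\right\}
=\int_1^x v^{\gamma_0-1}\int_1^v u^{\rho-1}\dd u\dd v,\qquad x>0,
\]
and $\sqrt k\,A(n/k)\to\lambda\in\Real$.
\end{cond}

We may assume that $Y_i=U_0(\xi_i)$, where the $\xi_i$ are i.i.d.\ standard Pareto variables: $\Prob(\xi_i>x)=1/x$ for $x\ge1$. Put $T_n=\xi_{n-k,n}$. The normalised excesses and their log-likelihood are
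\[
Z_i=\frac{Y_{n-i+1,n}-Y_{n-k,n}}{a_n},\quad 1\le i\le k,\qquad\qquad
L_n(\bth)=\frac1k\sum_{i=1}^k\log h_{\bth}(Z_i).
\]
The normalisation of DPR is $a_n=a_0(n/k)$. Our arguments apply equally to $a_n=a_0(T_n)$, and this second choice will shorten the proof of the coverage statement. We write $\Lambda_n=L_n-L_n(\bth_0)$ and $S_n=\nabla L_n(\bth_0)$.

\subsection{Empirical log-likelihood process}

Let $\Fb_n(s)=k^{-1}\#\{i:Z_i>s\}$. For $\gamma>-1$ we have
$\log h_{\bth}(z)=-\log\sigma-\int_0^z(1+\gamma)/(\sigma+\gamma s)_+\dd s$.
Here $1/0=\infty$, so both sides equal $-\infty$ when $\sigma+\gamma z\le0$. Averaging over the sample, with $0\cdot\infty=0$, gives
\begin{equation}\label{eq:hazard}
L_n(\bth)=-\log\sigma-\int_0^\infty\frac{1+\gamma}{(\sigma+\gamma s)_+}\,\Fb_n(s)\dd s .
\end{equation}
On the interval $J=\{s\ge0:1+\gamma_0s>0\}$ define the increasing function $w(s)=s/(1+\gamma_0s)$. When $Z_1\in J$, put
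\[
m_{n,j}=\int_J w(s)^j\,\frac{\Fb_n(s)}{1+\gamma_0s}\dd s\quad(j=0,1,2),\qquad
Q_n(t)=\int_J\frac{w(s)^2}{(1+tw(s))_+}\,\frac{\Fb_n(s)}{1+\gamma_0s}\dd s .
\]
Since $\Hb(s)/(1+\gamma_0s)=h_{\bth_0}(s)$, the population versions $m_j=\int_Jw^jh_{\bth_0}$ of the $m_{n,j}$ are
\[
m_0=1,\qquad m_1=\frac1{1+\gamma_0},\qquad m_2=\frac{2}{(1+\gamma_0)(1+2\gamma_0)} .
\]
From \eqref{eq:hazard} and the identity $1/(1+\gamma_0s)=1-\gamma_0w(s)$ we get
\begin{equation}\label{eq:score}
L_n(\bth_0)=-b\,m_{n,0},\qquad
S_n=\big(b\,m_{n,1}-m_{n,0},\ \ b\,(m_{n,0}-\gamma_0m_{n,1})-1\big)^\top .
\end{equation}
The next lemma collects what we need from Condition~\ref{cond:so}.

\begin{lemma}\label{lem:prob}
Assume Condition~\ref{cond:so}. For either choice of $a_n$, we have $a_n/a_0(n/k)=1+o_\Prob(1)$, and:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $Z_1\in J$ with probability tending to one, and $w(Z_1)=o_\Prob(\sqrt k)$;
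\item $\sup_{s\ge0}|\Fb_n(s)-\Hb(s)|=o_\Prob(1)$;
\item $m_{n,j}=m_j+O_\Prob(k^{-1/2})$ for $j=0,1$, and $m_{n,2}=m_2+o_\Prob(1)$.
\end{enumerate}
If $\lambda=0$ and $a_n=a_0(T_n)$, then $\sqrt k\,S_n$ converges in distribution to $\mathcal N(\boldsymbol 0,\bI)$.
\end{lemma}

The likelihood bounds are deterministic. Call a nonrandom sequence of samples $Z_1\ge\dots\ge Z_k\ge0$, indexed by $n$, \emph{regular} if it satisfies (a)--(c) with $Z_1\in J$ for large $n$ and with $o,O$ in place of $o_\Prob,O_\Prob$. By \eqref{eq:score}, a regular sequence has $L_n(\bth_0)\to-b$ and $S_n=O(k^{-1/2})$.

\begin{proposition}[Local bound]\label{prop:local}
Along a regular sequence, for any vectors $\bd_n\to\boldsymbol 0$,
\begin{equation}\label{eq:lan}
\Lambda_n(\bth_0+\bd_n)\le\bd_n^\top S_n-\tfrac12\bd_n^\top\bI\bd_n+o(\|\bd_n\|^2),
\end{equation}
with equality if $\bd_n=O(k^{-1/2})$. Hence for every $R'<R_0$ there is $\epsilon>0$ such that, for large $n$,
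\begin{equation}\label{eq:quad}
\Lambda_n(\bth_0+\bd)\le\bd^\top S_n-R'\|\bd\|^2\qquad\text{whenever }\|\bd\|<\epsilon .
\end{equation}
\end{proposition}

\begin{proposition}[Global bounds]\label{prop:global}
Along a regular sequence, for every $\epsilon>0$ and $\Gamma\ge1$ there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:global}
\Lambda_n(\bth)\le-c\,(1+|\log\sigma|)\qquad\text{for all }\bth\in\Theta\setminus B(\bth_0,\epsilon)\text{ with }\gamma\le\Gamma .
\end{equation}
Moreover, for any positive $Z_1,\dots,Z_k$ and any $\gamma>0$,
\begin{equation}\label{eq:haar}
\int_0^\infty e^{kL_n(\gamma,\sigma)}\,\frac{\mathrm{d}\sigma}{\sigma}\le\gamma^{1-k}\prod_{i=1}^kZ_i^{-1}.
\end{equation}
\end{proposition}

\subsection{Asymptotic theory of the posterior distribution}

The prior on the shape and the unnormalised scale is a product of densities $\pish$ and $\pisc$. Both may be improper, and the second may depend on the data. For the normalised parameter $\bth$, the prior density and the posterior are
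\[
\pi_n(\bth)=\pish(\gamma)\,g_n(\sigma),\quad g_n(\sigma)=a_n\pisc(a_n\sigma),\qquad
\Upsilon_n(\mathrm{d}\bth)\propto e^{kL_n(\bth)}\pi_n(\bth)\dd\bth .
\]
The next assumption is Condition~2 of DPR in this notation.

\begin{cond}\label{cond:prior}
Take $a_n=a_0(n/k)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There are constants $\delta,C>0$, and for every $\eta>0$ there is $\epsilon>0$, such that with probability tending to one
\[
g_n(1)>\delta,\qquad\sup_{\sigma>0}\sigma g_n(\sigma)\le C,\qquad\sup_{|\sigma-1|<\epsilon}|g_n(\sigma)/g_n(1)-1|<\eta .
\]
\item $\pish$ is positive and continuous at $\gamma_0$, integrable on $(-1/2,0)$ and bounded on $(0,\infty)$.
\end{enumerate}
\end{cond}

The one assumption that we add is the following.

\begin{cond}\label{cond:ties}
At least one of the following holds:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\prod_{i=1}^kZ_i^{-1/k}=O_\Prob(1)$;
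\item $\pish$ has bounded support.
\end{enumerate}
\end{cond}

\begin{example}[Monotone tail density]
Under Condition~\ref{cond:so}, part (a) holds if $F_0$ has a nonincreasing density near its upper endpoint. Indeed, $v\mapsto U_0(1/v)$ is then convex near zero, so for large $t$ and all $x\ge1$,
\[
U_0(tx)-U_0(t)\ge(1-1/x)\{U_0(t)-U_0(t/2)\}.
\]
Take $t=T_n$. For some $c>0$, with probability tending to one, $Z_i\ge c\,(1-T_n/\xi_{n-i+1,n})$ for all $i$. The last factors form an ordered sample of $k$ standard uniform variables, whose geometric mean tends to $1/e$.
\end{example}

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{cond:so}--\ref{cond:ties}. Then $\Upsilon_n$ is proper with probability tending to one, and the following statements hold.
\begin{itemize}
\item (Contraction rate) For every $R\in(0,R_0)$ and every $\varepsilon_n\to0$ with $\sqrt k\,\varepsilon_n\to\infty$,
\[
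\Upsilon_n\big(\Theta\setminus B(\bth_0,\varepsilon_n)\big)=o_\Prob\big(\exp(-Rk\varepsilon_n^2)\big).
\]
\item (Bernstein--von Mises) With the supremum taken over the Borel sets of $\Real^2$,
\[
\sup_B\Big|\Upsilon_n\big(\{\bth:\sqrt k(\bth-\bth_0)\in B\}\big)-\mathcal N\big(B;\bI^{-1}\sqrt k\,S_n,\bI^{-1}\big)\Big|=o_\Prob(1).
\]
\item (Coverage probability) Let $G_n$ be the posterior distribution function of $\gamma$. If $\lambda=0$, then for every $\alpha\in(0,1)$,
\[
\Prob\big(G_n^{\leftarrow}(\alpha/2)<\gamma_0<G_n^{\leftarrow}(1-\alpha/2)\big)\to1-\alpha .
\]
\end{itemize}
\end{theorem}

Theorem~2.8 of DPR makes these three assertions, with $O_\Prob$ and an unspecified $R$, under Conditions~\ref{cond:so} and~\ref{cond:prior} only. Those two conditions are not enough.

\begin{proposition}\label{prop:counter}
There are an absolutely continuous $F_0$ and a sequence $k(n)$ that satisfy Condition~\ref{cond:so} with $\gamma_0=0$ and $\lambda=0$ and have the following property. For the prior $\pi_n(\bth)=1/\sigma$, which satisfies Condition~\ref{cond:prior}, the posterior is proper and $\Upsilon_n(B(\bth_0,1/4))\to0$ in probability.
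\end{proposition}

\begin{rem}\label{rem:strength}
The proof in DPR rests on their Theorem~2.4. Inequality (11) of that theorem asserts that, with probability tending to one,
\[
\Lambda_n(\bth)\le-\log\sigma-\frac{\log\tau}{2\tau\sigma}-\log\tau-c_5\qquad\text{whenever }\tau=\gamma/\sigma>\overline\tau,
\]
for some constants $c_5$ and $\overline\tau$. Let $\sigma\to\infty$ with $\tau$ fixed, and then let $\tau\to\infty$. The result is $k^{-1}\sum_i\log Z_i\ge c_5-L_n(\bth_0)\ge c_5$, which implies Condition~\ref{cond:ties}(a). Thus Theorem~\ref{thm:main} covers every case in which that inequality is true.
\end{rem}

\begin{rem}\label{rem:iff}
Assume only Conditions~\ref{cond:so} and~\ref{cond:prior}, and fix $\Gamma>\gamma_0$. Truncating $\pish$ at $\Gamma$ shows that all three conclusions hold for $\Upsilon_n(\,\cdot\mid\gamma\le\Gamma)$. When $\Upsilon_n$ is proper, its total variation distance from this measure is $\Upsilon_n(\gamma>\Gamma)$. The statement printed in DPR therefore holds if and only if $\Upsilon_n$ is proper with probability tending to one and, for some $R>0$, $\Upsilon_n(\gamma>\Gamma)=O_\Prob(\exp(-Rk\varepsilon_n^2))$ for all sequences $\varepsilon_n$ as in the theorem. Escape of mass to $\gamma=\infty$ is the only way in which it can fail.
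\end{rem}

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes a finite constant that may change from line to line.

\subsection{Proof of Lemma \ref{lem:prob}}

We use Drees' inequality for second-order regularly varying functions (\citealp{drees}; \citealp[Theorem~2.3.6]{dhf}). Under Condition~\ref{cond:so} there are functions $\tilde a=a_0\{1+O(A)\}$ and $\tilde A=O(A)$ such that, for every $\eta>0$ and all large enough $t$ and $tx$,
\[
\left|\frac{\{U_0(tx)-U_0(t)\}/\tilde a(t)-D(x)}{\tilde A(t)}-\Psi(x)\right|\le\eta\,x^{\gamma_0+\rho}\max(x^\eta,x^{-\eta}).
\]
Here $\Psi(x)$ equals $\int_1^xv^{\gamma_0+\rho-1}\dd v$ if $\rho<0$, $x^{\gamma_0}(\log x)/\gamma_0$ if $\rho=0\ne\gamma_0$, and $(\log x)^2/2$ if $\rho=\gamma_0=0$.

Fix $r$ with $\max(0,-\gamma_0)<r<1/2$. Then $D(x)$ and $\Psi(x)$ are $O(x^{\gamma_0+r})$ on $x\ge1/2$, so for large $t$
\begin{equation}\label{eq:drees}
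\left|\frac{U_0(tx)-U_0(t)}{a_0(t)}-D(x)\right|\le C|A(t)|\,x^{\gamma_0+r},\qquad x\ge1/2 .
\end{equation}
Evaluating $U_0(2tx)-U_0(tx)$ by \eqref{eq:drees}, once from the base point $t$ and once from $tx$, gives $a_0(tx)/a_0(t)=x^{\gamma_0}+O(A(t))$ uniformly in $x\in[1/2,2]$. The variable $1/T_n$ has the Beta$(k+1,n-k)$ law, so $kT_n/n=1+O_\Prob(k^{-1/2})$. Consequently
\[
a_0(T_n)/a_0(n/k)=1+O_\Prob(k^{-1/2}),\qquad \sqrt k\,A(T_n)=\lambda+o_\Prob(1).
\]

By R\'enyi's representation, the ratios $X_i=\xi_{n-i+1,n}/T_n$, $1\le i\le k$, are distributed as $k$ i.i.d.\ standard Pareto variables in decreasing order. Hence the $Z_i^*=D(X_i)$ form an ordered sample from $h_{\bth_0}$, with $1+\gamma_0Z_i^*=X_i^{\gamma_0}$. By \eqref{eq:drees}, with probability tending to one,
\begin{equation}\label{eq:coupling}
|Z_i-Z_i^*|\le e_nX_i^{\gamma_0+r}\quad\text{for all }i,\qquad
e_n=C\big(|A(T_n)|+|a_0(T_n)/a_n-1|\big)=O_\Prob(k^{-1/2}).
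\end{equation}
Since $X_1=O_\Prob(k)$ and $r<1/2$, we have $e_nX_1^r=o_\Prob(1)$. So, with probability tending to one, for every $i$ and every $s$ between $Z_i$ and $Z_i^*$,
\[
1+\gamma_0s\ge\tfrac12X_i^{\gamma_0},\qquad 0\le s\le CX_i^{\gamma_0+r},\qquad\text{and hence}\quad w(s)\le CX_i^r .
\]
Taking $s=Z_1$ proves (a). Put $f_j(z)=\int_0^zw(s)^j(1+\gamma_0s)^{-1}\dd s$, so that $m_{n,j}=k^{-1}\sum_if_j(Z_i)$. The same bounds and \eqref{eq:coupling} give
\begin{equation}\label{eq:fj}
|f_j(Z_i)-f_j(Z_i^*)|\le Ce_nX_i^{(j+1)r},\qquad j=0,1,2 .
\end{equation}

For $j=0$ this says that $\max_i|f_0(Z_i)-\log X_i|=o_\Prob(1)$. The function $f_0$ is increasing and $\Hb=e^{-f_0}$ on $J$. Thus (b) follows from the Glivenko--Cantelli theorem for the standard exponential sample $(\log X_i)$.

Let $m_{n,j}^*=k^{-1}\sum_if_j(Z_i^*)$. This is a mean of i.i.d.\ variables with expectation $m_j$. The bound $0\le f_j(Z_i^*)\le CX_i^{jr}\log X_i$ and $2r<1$ show that these variables have finite variance for $j=0,1$ and finite mean for $j=2$. Also $k^{-1}\sum_iX_i^{2r}=O_\Prob(1)$, so \eqref{eq:fj} yields
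\[
m_{n,j}-m_{n,j}^*=O_\Prob(e_n)\quad(j=0,1),\qquad m_{n,2}-m_{n,2}^*=O_\Prob(e_nX_1^r)=o_\Prob(1).
\]
Now (c) follows from Chebyshev's inequality and the law of large numbers.

Finally, if $\lambda=0$ and $a_n=a_0(T_n)$, then $e_n=o_\Prob(k^{-1/2})$. By \eqref{eq:score}, $S_n$ then differs by $o_\Prob(k^{-1/2})$ from the mean score of the exact GP sample $(Z_i^*)$, and the central limit theorem applies.\qed

\subsection{Proof of Proposition \ref{prop:local}}

Put $u=1/\sigma-1$ and $t=\gamma/\sigma-\gamma_0$. Then $(1+\gamma)/\sigma=b+t+u$ and, for $s\in J$,
\[
\sigma+\gamma s=\sigma(1+\gamma_0s)(1+tw(s)).
\]
The identity $1/(1+y)_+=1-y+y^2/(1+y)_+$ holds for every real $y$. Applied with $y=tw(s)$, it turns \eqref{eq:hazard} into
\[
L_n(\bth)=\log(1+u)-(b+t+u)\{m_{n,0}-t\,m_{n,1}+t^2Q_n(t)\}.
\]
Subtracting $L_n(\bth_0)=-b\,m_{n,0}$ gives the exact formula
\begin{equation}\label{eq:exact}
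\begin{split}
\Lambda_n(\bth)={}&u(1-m_{n,0})+t(b\,m_{n,1}-m_{n,0})\\
&+\{\log(1+u)-u\}+t(t+u)\,m_{n,1}-(b+t+u)\,t^2Q_n(t).
\end{split}
\end{equation}

Take $\bth=\bth_0+\bd_n$ with $\bd_n=(d_1,d_2)^\top\to\boldsymbol 0$. Then
\[
u=-d_2+O(\|\bd_n\|^2),\qquad t=d_1-\gamma_0d_2+O(\|\bd_n\|^2).
\]
The coefficients of $u$ and $t$ in the first line of \eqref{eq:exact} tend to zero. By \eqref{eq:score}, that line equals $\bd_n^\top S_n+o(\|\bd_n\|^2)$.

The integrand defining $Q_n(t)$ is nonnegative and, as $t\to0$ and $\Fb_n\to\Hb$, it converges pointwise to $w^2h_{\bth_0}$. Fatou's lemma gives $\liminf_nQ_n(t)\ge m_2$. Since $b+t+u>0$ and $b\,m_2-m_1=m_2/2$, the second line of \eqref{eq:exact} is at most
\[
-\tfrac12\big(u^2-2m_1tu+m_2t^2\big)+o(\|\bd_n\|^2)=-\tfrac12\bd_n^\top\bI\bd_n+o(\|\bd_n\|^2).
\]
This proves \eqref{eq:lan}. If $\bd_n=O(k^{-1/2})$, then $|t|\,w(s)\le|t|\,w(Z_1)\to0$ wherever $\Fb_n(s)>0$. Hence $Q_n(t)=m_{n,2}(1+o(1))\to m_2$, and equality holds.

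If \eqref{eq:quad} failed for every $\epsilon$, it would fail along a subsequence of $n$ at points $\bd_n\to\boldsymbol 0$. This contradicts \eqref{eq:lan}, because $\frac12\bd^\top\bI\bd\ge R_0\|\bd\|^2$.\qed

\subsection{Proof of Proposition \ref{prop:global}}

Let $p=\Gamma/(1+\Gamma)\in[1/2,1)$. Choose $q\in(1,1/p)$, and then $s_0>0$ with $\Hb(s_0)>pq$. For $-1/2\le\gamma\le\Gamma$ we have $(\sigma+\gamma s)_+/(1+\gamma)\le2\sigma+ps$. For large $n$ we also have $\Fb_n\ge pq$ on $[0,s_0]$. So \eqref{eq:hazard} gives
\[
L_n(\bth)\le-\log\sigma-q\log\Big(1+\frac{ps_0}{2\sigma}\Big)\le C-(q-1)|\log\sigma| .
\]
As $L_n(\bth_0)$ is bounded, this proves \eqref{eq:global} for $|\log\sigma|\ge M$, with $M$ a large constant.

It remains to show that $\limsup_n\sup_K\Lambda_n<0$ for the compact set
\[
K=\{\bth\in[-1/2,\Gamma]\times[e^{-M},e^M]:\|\bth-\bth_0\|\ge\epsilon\}.
\]
If not, then along a subsequence there are points $\bth_n\to\bth\in K$ with $\liminf L_n(\bth_n)\ge-b$. But Fatou's lemma in \eqref{eq:hazard} gives
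\[
\limsup L_n(\bth_n)\le-\log\sigma-\int_0^\infty\frac{(1+\gamma)\Hb(s)}{(\sigma+\gamma s)_+}\dd s
=\int h_{\bth_0}\log h_{\bth}<\int h_{\bth_0}\log h_{\bth_0}=-b,
\]
where the strict inequality is the positivity of the Kullback--Leibler divergence. This contradiction proves \eqref{eq:global}.

For $\gamma,z>0$ we have $zh_{\bth}(z)\le z/(\sigma+\gamma z)\le1/\gamma$. The substitution $y=z/\sigma$ shows that $\int_0^\infty zh_{\bth}(z)\dd\sigma/\sigma=1$. Apply the first fact to $k-1$ factors of $\prod_iZ_ih_{\bth}(Z_i)$, and the second to the remaining factor. This gives \eqref{eq:haar}.\qed

\subsection{Proof of Theorem \ref{thm:main}}

We prove the first two statements for both choices of $a_n$.

\medskip\noindent\emph{Step 1: reduction to regular sequences.}
Since $a_n/a_0(n/k)\to1$ in probability, Condition~\ref{cond:ties} does not depend on the choice of $a_n$. For either choice, Condition~\ref{cond:prior} gives
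\begin{equation}\label{eq:prior}
\frac1{g_n(1)}+\sup_{\sigma>0}\sigma g_n(\sigma)=O_\Prob(1),\qquad
\sup_{|\sigma-1|\le k^{-1/4}}\Big|\frac{g_n(\sigma)}{g_n(1)}-1\Big|=o_\Prob(1).
\end{equation}
Given $\zeta>0$, there are events $E_n$, of probability at least $1-\zeta$ for large $n$, on which Lemma~\ref{lem:prob}(a)--(c), \eqref{eq:prior} and Condition~\ref{cond:ties} hold with deterministic $O$ and $o$ bounds. A statistic that tends to zero along every selection of outcomes $\omega_n\in E_n$ tends to zero uniformly on $E_n$. As $\zeta$ is arbitrary, it then tends to zero in probability. In Steps 2 and 3 we may therefore work with a single regular sequence that satisfies the deterministic forms of \eqref{eq:prior} and Condition~\ref{cond:ties}.

\medskip\noindent\emph{Step 2: the mass outside a fixed ball.}
We claim that for every $\epsilon>0$ there is $c>0$ such that
\begin{equation}\label{eq:tail}
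\int_{\Theta\setminus B(\bth_0,\epsilon)}e^{k\Lambda_n(\bth)}\pi_n(\bth)\dd\bth=O(e^{-ck}).
\end{equation}
Recall that $\pi_n(\bth)\le C\pish(\gamma)/\sigma$. For any fixed $\Gamma\ge1$, $\pish$ is integrable on $(-1/2,\Gamma]$, so \eqref{eq:global} bounds the contribution of $\{\gamma\le\Gamma\}$ by $O(e^{-ck})$. This settles the claim under Condition~\ref{cond:ties}(b). Under Condition~\ref{cond:ties}(a), there is $M>0$ with $e^{-kL_n(\bth_0)}\prod_iZ_i^{-1}\le e^{Mk}$ for large $n$. Take $\Gamma=e^{M+1}$. By \eqref{eq:haar}, the contribution of $\{\gamma>\Gamma\}$ is at most
\[
Ce^{Mk}\int_\Gamma^\infty\gamma^{1-k}\dd\gamma=O(e^{-k}).
\]

\medskip\noindent\emph{Step 3: the BvM theorem and the contraction rate.}
Fix $0<R<R'<R_0$. Take $\epsilon$ as in \eqref{eq:quad}, and small enough that $\pi_n/\pi_n(\bth_0)$ is uniformly bounded on $B(\bth_0,\epsilon)$ for large $n$. For $\bx\in\Real^2$ put
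\[
p_n(\bx)=e^{k\Lambda_n(\bth_0+\bx/\sqrt k)}\,\frac{\pi_n(\bth_0+\bx/\sqrt k)}{\pi_n(\bth_0)},\qquad
\varphi_n(\bx)=\exp\big(\bx^\top\sqrt k\,S_n-\tfrac12\bx^\top\bI\bx\big),
\]
with $p_n(\bx)=0$ when $\bth_0+\bx/\sqrt k\notin\Theta$. Up to normalisation, these are the densities of the two measures in the BvM statement.

By the equality case of \eqref{eq:lan}, \eqref{eq:prior} and the continuity of $\pish$ at $\gamma_0$, we have $p_n-\varphi_n\to0$ pointwise. The integrable function $C\exp(C\|\bx\|-R'\|\bx\|^2)$ dominates $\varphi_n$ everywhere. By \eqref{eq:quad}, it also dominates $p_n$ on $\{\|\bx\|<\epsilon\sqrt k\}$. By \eqref{eq:tail}, the integral of $p_n$ over the complement of that set is $O(ke^{-ck})$. Dominated convergence gives
\[
\int|p_n-\varphi_n|\to0,\qquad\text{while}\qquad 2\pi(\det\bI)^{-1/2}\le\int\varphi_n\le C .
\]
Thus the posterior is proper for large $n$, and the distance in $L^1$ between the two normalised densities tends to zero. This is the BvM statement. The same bounds give
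\[
e^{Rk\varepsilon_n^2}\int_{\|\bx\|\ge\sqrt k\varepsilon_n}p_n
\le C\int_{\|\bx\|\ge\sqrt k\varepsilon_n}e^{C\|\bx\|-(R'-R)\|\bx\|^2}\dd\bx+O\big(ke^{-(c-R\varepsilon_n^2)k}\big)\to0 .
\]
Since $\int p_n$ is bounded away from zero, the contraction statement follows.

\medskip\noindent\emph{Step 4: coverage.}
Changing $a_n$ only rescales $\sigma$, so $G_n$ does not depend on $a_n$. We take $a_n=a_0(T_n)$. Let $\Delta_n$ be the first coordinate of $\bI^{-1}\sqrt k\,S_n$, and let $\Phi$ be the standard normal distribution function. The BvM statement gives
\[
G_n(\gamma_0)=\Phi(-\Delta_n/b)+o_\Prob(1).
\]
By the last part of Lemma~\ref{lem:prob}, $\Delta_n/b$ is asymptotically standard normal. Hence $G_n(\gamma_0)$ is asymptotically uniform on $(0,1)$. Because $G_n$ is continuous, the coverage event contains $\{\alpha/2<G_n(\gamma_0)<1-\alpha/2\}$ and is contained in $\{\alpha/2\le G_n(\gamma_0)\le1-\alpha/2\}$. Its probability therefore tends to $1-\alpha$.\qed

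\subsection{Proof of Proposition \ref{prop:counter}}

\emph{The distribution.}
Let $V(t)=\log t+1/t$ and $t_j=j^{4/5}$. For $j\ge2$ and $t$ in the $j$th cell $(t_{j-1},t_j]$, define
\[
U_0(t)=V(t_j)-e^{-j^2}\{V(t_j)-V(t)\}.
\]
This function is strictly increasing, left-continuous, and smooth with positive derivative on each cell. It is therefore the tail quantile function of an absolutely continuous $F_0$. On the $j$th cell, $V$ varies by at most $1/(j-1)$. Hence $U_0$ varies there by at most $e^{-j^2}$, and $U_0(t)=V(t)+O(t^{-5/4})$. Moreover,
\[
V(tx)-V(t)-(1-1/t)\log x=(\log x+1/x-1)/t .
\]
So the limit in Condition~\ref{cond:so} holds with $\gamma_0=0$, $\rho=-1$, $a_0(t)=1-1/t$ and $A(t)=1/t$.

\medskip\noindent\emph{The sequence $k(n)$.}
Let $K_n$ be the set of integers in $[n^{3/5},2n^{3/5}]$. Any choice $k\in K_n$ gives $\sqrt k\,A(n/k)=O(n^{-1/10})$, so $\lambda=0$. With probability tending to one, $\xi_{n-k,n}$ and $\xi_{n-k+1,n}$ lie in $[n^{2/5}/3,2n^{2/5}]$ for all $k\in K_n$. Their cells then have indices in $[\sqrt n/4,3\sqrt n]$, so the two lie in different cells for at most $3\sqrt n=o(|K_n|)$ values of $k$. Averaging over $K_n$ produces a deterministic $k(n)\in K_n$ for which they share a cell with probability tending to one. For this sequence, with probability tending to one,
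\[
Z_k\le2e^{-n/16}\le s_n:=e^{-n/20}\qquad\text{and}\qquad Z_1\le n .
\]

\medskip\noindent\emph{The posterior.}
The $Z_i$ are almost surely positive and distinct, so the posterior under the prior $1/\sigma$ is proper for $k\ge3$ \citep[Theorem~3]{northrop}. Consider the rectangle $[2k,2k+1]\times[s_n,2s_n]$, which has prior mass $\log2$. On it, for large $n$,
\[
h_{\bth}(Z_i)=\sigma^{1/\gamma}(\sigma+\gamma Z_i)^{-1-1/\gamma}\ge\sigma^{1/\gamma}n^{-4}\quad(i<k),\qquad
h_{\bth}(Z_k)\ge\sigma^{-1}(1+\gamma)^{-2}\ge\sigma^{-1}n^{-4}.
\]
Since $(k-1)/\gamma\le1/2$, the likelihood on the rectangle is at least $(2s_n)^{-1/2}n^{-4k}=e^{n/40-o(n)}$. On $B(\bth_0,1/4)$, which has finite prior mass, it is at most $\sigma^{-k}\le(4/3)^k=e^{o(n)}$. Hence $\Upsilon_n(B(\bth_0,1/4))\le e^{-n/50}$ with probability tending to one.\qed

\end{document}
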